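# Learning Functions of Halfspaces: From Boundary Certificates to Counterexample Bounds Independent of the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of an arbitrary function of $k$ halfspaces, with unknown slopes, on the integer points $X$ of a bounded convex set in fixed dimension $d$. Without membership queries, the number of counterexamples must grow with $\log|X|$. We show that membership queries remove this dependence. Every class $\mathcal C$ of such functions can be learned with
$$
\operatorname{poly}(k)\ \text{equivalence queries}\qquad\text{and}\qquad \operatorname{poly}(k)\,\log|\mathcal C|\ \text{membership queries}.
$$
When $k$ and the number of labels are bounded, it follows that learning from membership queries alone costs $\Theta(\operatorname{XTD}(\mathcal C)+\log|\mathcal C|)$, where XTD is the extended teaching dimension. This closes the gap in the Moshkov–Hegedüs bounds for every such class. For example, linear classifiers with three or more labels on $\{0,\dots,n-1\}^d$, $d\ge2$, cost $\Theta(\log^{d-1}n)$ queries. We also prove that $\Omega(k^d)$ equivalence queries are necessary when $n^{o(1)}$ membership queries are allowed, and that convexity of the domain cannot be dropped. The bounds concern queries, not running time.

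## Notation at a glance

Implied constants may depend on $d$. Appendix B locates the symbols used inside the proofs.

| Symbol | Meaning |
|---|---|
| $X,\ G_n$ | A finite lattice-convex subset of $\mathbb Z^d$; the grid $\{0,\dots,n-1\}^d$ |
| $\mathcal C,\ r$ | The concept class and the number of labels |
| $f,\ k$ | The target and its number of halfspaces |
| $g,\ m$ | A working hypothesis and its number of halfspaces |
| $\omega(K)$ | The lattice width of $K$ |
| $\operatorname{MQ},\ \operatorname{XTD}$ | Membership-query complexity; extended teaching dimension |

## 1. Introduction

A function of $k$ halfspaces has the form
$$
f(x)=F\big(\mathbf 1[f_1(x)\ge0],\dots,\mathbf 1[f_k(x)\ge0]\big),\tag{1}
$$
where the $f_i$ are affine and $F$ is any table of labels. This covers polytopes and their unions, threshold networks, oblique decision trees, and multiclass linear classifiers. We consider exact identification of $f$ on a discrete domain in Angluin's query model [1].

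Counterexamples alone are known to suffice. On $G_n$, Maass and Turán learn one halfspace with $\Theta(\log n)$ of them [16]. Ben-David, Bshouty, and Kushilevitz learn general objects bounded by hyperplanes with $\operatorname{poly}(k,\log n)$ [3]. Two questions remain once membership queries are available.

The first is how far they reduce the number of counterexamples, each of which is a prediction mistake. Bshouty, Goldman, Hancock, and Matar studied this question for Boolean classes [6]. For unions of $s$ axis-parallel boxes, Bshouty, Goldberg, Goldman, and Mathias need only $sd$ counterexamples, whatever the value of $n$ [5]. An axis-parallel boundary can be located exactly by one binary search. An oblique boundary cannot: even verifying a single halfspace may take $\Omega(\log^{d-2}n)$ labels [8].

The second is the cost of using membership queries alone. For binary classes with $\operatorname{XTD}\ge2$, Moshkov [17] and Hegedüs [12] proved
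$$
\max\{\operatorname{XTD},\log_2|\mathcal C|\}\ \le\ \operatorname{MQ}\ \le\ O\!\left(\frac{\operatorname{XTD}}{\log \operatorname{XTD}}\,\log|\mathcal C|\right).\tag{2}
$$
The two sides can differ by an unbounded factor for geometric classes, and (2) does not say which side is correct.

We answer both questions for all functions of the form (1). There are four results:

1. A number of counterexamples polynomial in $k$, and independent of the domain, suffices with logarithmically many membership queries (Theorem 6.2).
2. For bounded $k$ and $r$, the lower bound in (2) has the correct order for every subclass (Corollary 7.1).
3. Linear classifiers with a fixed number $r\ge3$ of labels cost $\Theta(\log^{d-1}n)$ membership queries on $G_n$ (Theorem 7.2).
4. The polynomial in the first result must have degree at least $d$, and the first two results fail on nonconvex domains (Section 8).

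The counterexample bounds on $G_n$ are therefore
$$
\begin{array}{lcl}
\text{any slopes, no membership queries}&:&\Theta_k(\log n),\\
s\text{ axis-parallel boxes, membership queries}&:&O(s),\\
\text{any slopes, }O_k(\log n)\text{ membership queries}&:&\text{between }\Omega(k^d)\text{ and }\operatorname{poly}(k).
\end{array}
$$
The first two rows are earlier work, and the third is proved here.

Sections 2 and 3 fix the model and the geometric tools. Sections 4 and 5 construct a small test that certifies the boundaries of a hypothesis. A reader who accepts Theorem 5.1 can go directly to the learner in Section 6.

## 2. Classifiers and queries

### 2.1 Cells and labels

A finite nonempty set $X\subset\mathbb Z^d$ is *lattice-convex* if $X=\operatorname{conv}(X)\cap\mathbb Z^d$.

**Definition 2.1 (Complexity).** For $k\ge1$, a function $f:X\to\{1,\dots,r\}$ has *complexity at most $k$* if it has a representation (1).

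Since $X$ is finite, we may add a small positive constant to each $f_i$ and then approximate its coefficients, without changing any indicator on $X$. We therefore always take the $f_i$ to be rational and nowhere zero on $X$.

A *cell* of $f$ is a nonempty open polyhedron obtained by prescribing a strict sign for every $f_i$. The table $F$ labels every cell, including those with no lattice point. In $\mathbb R^q$, an arrangement of $k$ hyperplanes has at most $(k+1)^q$ cells. Halfspaces cut out at most $(|X|+1)^{d+1}$ subsets of $X$, by Sauer's lemma. Hence a class of functions of complexity at most $k$ satisfies
$$
\log|\mathcal C|=O\big(k\log(|X|+1)+k^d\log r\big).\tag{3}
$$

**Restriction to a flat.** Let $Y\subseteq X$ be lattice-convex of affine dimension $q$. We identify $\operatorname{aff}(Y)\cap\mathbb Z^d$ with $\mathbb Z^q$. Then $Y$ is full-dimensional and lattice-convex, and the restricted $f_i$ are rational and nowhere zero on $Y$. Cells and widths for $Y$ are taken in these coordinates.

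### 2.2 The two kinds of query

The learner knows $\mathcal C$ and must identify a target $f\in\mathcal C$. A *membership query* names $x\in X$ and receives $f(x)$. An *equivalence query* names any labeling $h$ of $X$. It receives either confirmation or an adversarially chosen pair $(x,f(x))$ with $h(x)\ne f(x)$.

We write $\operatorname{MQ}(\mathcal C)$ for the least worst-case cost of a deterministic learner using only membership queries. The number $\operatorname{XTD}(\mathcal C)$ is the least $t$ with the following property: for every labeling $h$ there is a set of at most $t$ points on which at most one member of $\mathcal C$ agrees with $h$.

## 3. Simplex coordinates and lattice width

In Sections 3–5 the ambient space is $\mathbb R^q$ with $1\le q\le d$. A *body* is a compact convex set with nonempty interior, and it is *symmetric* if $U=-U$. For an affine function $\varphi$, put $\|\varphi\|_E:=\max_E|\varphi|$. Set
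$$
\kappa:=(q+2)^{q+1},\qquad \varepsilon_s:=\frac1{2(q+1)\kappa(s+1)^q}.
$$

**Lemma 3.1 (Barycentric comparison).** Let $E\subseteq K$ be bodies.

(a) If $\operatorname{vol}E\ge\beta\operatorname{vol}K$, then $\|\varphi\|_K\le(\kappa/\beta)\|\varphi\|_E$ for every affine $\varphi$.

(b) If $\|\varphi\|_K\le L\|\varphi\|_E$ for every affine $\varphi$, then $E$ contains a translate of $(K-K)/(2(q+1)L)$.

*Proof.* Let $\Delta$ be a simplex of maximum volume in $E$, with vertices $v_i$ and barycentric coordinates $\lambda_i$. Replacing $v_i$ by $x$ multiplies the volume by $|\lambda_i(x)|$. Thus $|\lambda_i|\le1$ on $E$, and $|\lambda_i|\le\operatorname{vol}K/\operatorname{vol}\Delta$ on $K$.

For (a), $E$ lies in $\{\lambda_i\ge-1\ \forall i\}$, which is a copy of $\Delta$ scaled by $q+2$. Hence $|\lambda_i|\le(q+2)^q/\beta$ on $K$. Now use $\varphi=\sum_i\varphi(v_i)\lambda_i$.

For (b), the linear part of $\lambda_i$ is at most $2L$ in absolute value on $K-K$. At the centroid of $\Delta$, every $\lambda_i$ equals $1/(q+1)$. The translate centered there therefore lies in $\Delta$. ∎

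**Lemma 3.2 (Avoiding hyperplanes).** Given a symmetric body $U$ and at most $s$ hyperplanes, some set $u+\varepsilon_sU\subseteq U$ meets none of them.

*Proof.* Some cell occupies at least a fraction $(s+1)^{-q}$ of $U$. By Lemma 3.1, the intersection of its closure with $U$ contains a set $u+2\varepsilon_sU$. Halve the radius. ∎

The *lattice width* of a body is
$$
\omega(K):=\min_{a\in\mathbb Z^q\setminus\{0\}}\ \max_{x,y\in K}a\cdot(x-y).
$$
It is monotone, translation invariant, and positively homogeneous, and it satisfies $\omega(K+K')\ge\omega(K)+\omega(K')$. Khinchin's flatness theorem (see [13]) gives a constant $\Phi=\Phi(d)$ such that every body with $\omega(K)\ge\Phi$ contains a lattice point.

**Lemma 3.3 (Lattice nets).** Let $U$ be a symmetric body, let $0<\varepsilon\le1$, and suppose $\omega(U)\ge2\Phi/\varepsilon$. Every translate $p+U$ contains a set of at most $(5/\varepsilon)^q$ lattice points that meets each $x+\varepsilon U\subseteq p+U$.

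*Proof.* Use the norm with unit ball $U$. A maximal subset of $p+U$ with pairwise distances greater than $\varepsilon/2$ has at most $(1+4/\varepsilon)^q$ points. The balls of radius $\varepsilon/2$ around them cover $p+U$. By flatness, choose a lattice point in each ball, and keep those lying in $p+U$. A ball that covers $x$ is contained in $x+\varepsilon U$, so its lattice point has been kept. ∎

## 4. The boundary between two comparable bodies

In this section and the next, $Y\subset\mathbb Z^q$ is full-dimensional and lattice-convex, and $P:=\operatorname{conv}Y$. We fix a function $g$ on $Y$, represented by affine functions $g_1,\dots,g_m$. The letter $f$ denotes any function on $Y$ represented by $f_1,\dots,f_k$.

**Definition 4.1 (Comparable bodies).** For $L\ge1$, two bodies $E_0,E_1$ are *$L$-comparable* if every affine $\varphi$ satisfies
$$
\|\varphi\|_{E_0}\le L\|\varphi\|_{E_1}\qquad\text{and}\qquad\|\varphi\|_{E_1}\le L\|\varphi\|_{E_0}.
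$$

**Proposition 4.2 (Two-body test).** Let $D_0,D_1$ be cells of $g$ with different labels. Let $E_0\subseteq P\cap\overline{D_0}$ and $E_1\subseteq P\cap\overline{D_1}$ be $L$-comparable bodies. There are a set $T\subseteq Y$ and a number $N_0=N_0(d,q,k,m,L)$, with
$$
|T|=O(k^{q^2}),\qquad N_0=O(L^3m^{4q+2}k^{2q}),
$$
for which the following holds. If $f$ agrees with $g$ on $T$, and $A_0\subseteq E_0$, $A_1\subseteq E_1$ are bodies of lattice width greater than $N_0$, then no cell of $f$ contains $A_0\cup A_1$.

Many hyperplanes of $g$ may pass between the two bodies, and the layers between them may contain no lattice points. The proof groups these hyperplanes at the resolution of the lattice, then tests one group across which the label changes.

*Proof.* Put $K:=\operatorname{conv}(E_0\cup E_1)$ and $U:=K-K$. For a linear form $\ell$, abbreviate $\|\ell\|_U$ to $\|\ell\|$. Define
$$
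\theta:=\frac1{4(q+1)L},\quad \gamma:=\theta\varepsilon_{m^2},\quad \eta:=\frac{\gamma}{4m},\quad \rho:=\frac\eta8,\quad \varepsilon:=\varepsilon_{2k},
$$
$$
W:=\frac{2\Phi}{\rho\varepsilon},\qquad M:=\frac2{\varepsilon\rho\theta},\qquad N_0:=MW.
$$
If $\omega(K)\le W$, the claim is vacuous with $T=\varnothing$. We therefore assume $\omega(U)\ge\omega(K)>W$.

**A segment on which the crossings are separated.** Lemma 3.1(b) gives points with $x_0+2\theta U\subseteq E_0$ and $x_1+2\theta U\subseteq E_1$. Put $v:=x_1-x_0\in U$.

Let $S\neq\varnothing$ index the $g_j$ that have opposite signs on $D_0$ and $D_1$. Rescale each of them so that its linear part satisfies $\ell_j(v)=1$. Then $g_j\le0$ on $E_0$ and $g_j\ge0$ on $E_1$. Since $g_j(x_1)-g_j(x_0)=1$, we obtain
$$
\|\ell_j\|\le\frac1{4\theta}.\tag{4}
$$

Apply Lemma 3.2 to $\theta U$ and the hyperplanes $\{y:g_i(x_0+y)=g_j(x_0+y)\}$, for $i,j\in S$ with $\ell_i\ne\ell_j$. It gives $y\in\theta U$ such that $y+\gamma U$ avoids them all. For $0\le t\le1$, put $p(t):=x_0+y+tv$, and write $g_j(p(t))=t-t_j$. Then
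$$
|t_i-t_j|\ge\gamma\|\ell_i-\ell_j\|\qquad(i,j\in S).\tag{5}
$$
The sets $p(0)+\theta U$ and $p(1)+\theta U$ lie in $E_0$ and $E_1$, respectively. Consequently
$$
p(t)+\theta U\subseteq K,\qquad \min\{t_j,1-t_j\}\ge\theta\|\ell_j\|.\tag{6}
$$

**The lattice resolution of each hyperplane.** For $\delta>0$, let $w_j(\delta):=\omega(U\cap\{|\ell_j|\le\delta\})$. This function is nondecreasing and satisfies $w_j(c\delta)\le c\,w_j(\delta)$ for $c\ge1$, so it is continuous. It tends to zero with $\delta$, because $\ell_j$ is proportional to an integer form. It exceeds $W$ at $\delta=\|\ell_j\|$.

Let $\delta_j\in(0,\|\ell_j\|]$ be the least solution of $w_j(\delta)=W$, and put
$$
U_j:=U\cap\{|\ell_j|\le\delta_j\}.
$$
On $U_i$ we have $|\ell_j|\le\delta_i+\|\ell_i-\ell_j\|$. Minimality of $\delta_j$ therefore gives
$$
\delta_j\le\delta_i+\|\ell_i-\ell_j\|.\tag{7}
$$

**A group across which the label changes.** By (6), the intervals $(t_i-\eta\delta_i,\,t_i+\eta\delta_i)$, $i\in S$, lie in $(0,1)$. The label of $p(t)$ changes only at the $t_i$, and it differs at $t=0$ and $t=1$. Hence some component $(t_-,t_+)$ of the union of these intervals has different labels at its two ends $p_\pm:=p(t_\pm)$.

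Among the intervals in this component, choose the index $j$ with the largest $\delta_j$, and write $\delta:=\delta_j$. Then
$$
t_-<t_j<t_+,\qquad t_+-t_-\le2m\eta\delta=\gamma\delta/2.\tag{8}
$$

We claim that each of the two bodies $B_\pm:=p_\pm+\rho U_j$ lies in a single cell of $g$. Both lie in the interior of $K$ by (6), and there every $g_i$ with $i\notin S$ has a constant strict sign.

Now fix $i\in S$ and one of the two ends. Put $e:=|g_i(p_\pm)|=|t_\pm-t_i|$, so that $e\ge\eta\delta_i>0$. By (5) and (8),
$$
\|\ell_i-\ell_j\|\le e/\gamma+\delta/2.
$$
Substitution in (7) gives $\delta\le2e(1/\eta+1/\gamma)$. Thus, on $U_j$,
$$
|\ell_i|\le\delta+\|\ell_i-\ell_j\|\le e\,(3/\eta+4/\gamma)\le4e/\eta.
$$
It follows that $|\ell_i|\le e/2$ on $\rho U_j$. So $g_i$ keeps its sign on $B_\pm$, which proves the claim.

**The test.** Since $\omega(\rho U_j)=2\Phi/\varepsilon$, Lemma 3.3 applies to $B_-$ and $B_+$. Let $T$ be the union of the two nets. It lies in $P\cap\mathbb Z^q=Y$ and has at most $2(5/\varepsilon)^q$ points.

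**Agreement forces a nearby hyperplane.** Suppose that $f$ agrees with $g$ on $T$. Apply Lemma 3.2 to $\rho U_j$ and the at most $2k$ hyperplanes $\{u:f_i(p_\pm+u)=0\}$. It gives $u$ such that each of
$$
B'_\pm:=p_\pm+u+\varepsilon\rho U_j\subseteq B_\pm
$$
lies in a single cell of $f$. Each contains a test point, so these two cells have different labels. Some $f_i$ therefore has opposite signs on $B'_-$ and $B'_+=B'_-+(t_+-t_-)v$.

Rescale this $f_i$ so that its linear part satisfies $\lambda(v)=1$. Then $-(t_+-t_-)<f_i<0$ on $B'_-$. With $z:=p_-+u\in K$, inequality (8) yields
$$
|f_i(z)|\le\delta,\qquad |g_j(z)|\le\delta,\qquad |\lambda|\le\frac{\delta}{\varepsilon\rho}\ \text{ on }U_j.
$$

For $x\in K$, put $w:=(x-z)-\ell_j(x-z)\,v$. Then $\ell_j(w)=0$, and (4) gives $\theta w\in U$. Hence $\theta w\in U_j$. Since $(\lambda-\ell_j)(x-z)=\lambda(w)$,
$$
|f_i(x)-g_j(x)|\le2\delta+\frac{\delta}{\varepsilon\rho\theta}\le M\delta\qquad(x\in K).\tag{9}
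$$

If $f_i\ge0$ throughout $A_0$, then (9) gives $-M\delta\le g_j\le0$ there. In that case $A_0-A_0\subseteq MU_j$, so $\omega(A_0)\le MW=N_0$, contrary to assumption. Thus $f_i$ takes a negative value on $A_0$. In the same way it takes a positive value on $A_1$, so no cell of $f$ contains both bodies. The size estimates are recorded in Appendix A. ∎

## 5. The boundary certificate

Two cells may contain comparable bodies at many positions and scales. One test handles all of them, because comparability is preserved under unions.

**Theorem 5.1 (Boundary certificate).** There are a set $T(Y,g)\subseteq Y$ and an integer $N=N(d,q,k,m)$, with
$$
|T(Y,g)|=O(m^{2q}k^{q^2}),\qquad N=O(m^{8q+2}k^{2q}),
$$
for which the following holds. Suppose $f$ agrees with $g$ on $T(Y,g)$. Let $K_0,K_1\subseteq P$ be bodies of lattice width greater than $N$ that lie in differently labeled cells of $g$. Then no cell of $f$ contains $K_0\cup K_1$.

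*Proof.* Put $L:=2\kappa(m+1)^q$ and $N:=\lceil2(q+1)LN_0\rceil$.

For each ordered pair $D_0,D_1$ of differently labeled cells of $g$, consider all $L$-comparable pairs of bodies $A_0\subseteq P\cap\overline{D_0}$ and $A_1\subseteq P\cap\overline{D_1}$. If there are any, let $E_0$ be the closed convex hull of all their first members, and let $E_1$ be that of all their second members. Then $\|\varphi\|_{E_0}=\sup\|\varphi\|_{A_0}$, and likewise for $E_1$. Hence $E_0$ and $E_1$ are again $L$-comparable. Let $T(Y,g)$ be the union of the tests that Proposition 4.2 gives for these pairs, of which there are at most $(m+1)^{2q}$.

Suppose that a cell $C$ of $f$ contains $K_0\cup K_1$. The bodies
$$
K_\tau:=(1-\tau)K_0+\tau K_1,\qquad0\le\tau\le1,
$$
lie in $C\cap P$ and have lattice width greater than $N$. Consider the fraction of the volume of $K_\tau$ that carries the $g$-label of $K_0$. It moves continuously from $1$ to $0$, so we may choose $\tau$ where it equals $1/2$.

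There are then differently labeled cells $D_0,D_1$ such that $A_0:=K_\tau\cap\overline{D_0}$ and $A_1:=K_\tau\cap\overline{D_1}$ each occupy at least a fraction $1/(2(m+1)^q)$ of $K_\tau$. By Lemma 3.1(a), they are $L$-comparable. Thus $A_0\subseteq E_0$ and $A_1\subseteq E_1$. By Lemma 3.1(b), each has lattice width at least $\omega(K_\tau)/(2(q+1)L)>N_0$. Both lie in $C$, contradicting Proposition 4.2. ∎

**What is certified.** The theorem does not imply $f=g$. If $g$ is constant, the test is empty, and $f$ may differ from $g$ anywhere. The conclusion is that the substantial boundaries of $g$ are also cell boundaries of $f$. Counterexamples will supply the boundaries that $g$ lacks.

## 6. The learner

### 6.1 Halving with simple hypotheses

**Lemma 6.1 (Sparse plurality).** Let $V$ be a nonempty set of functions of complexity at most $k$ on $X$. There is a function $g$ of complexity at most $m=O(k\log(k+1))$ such that:

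(a) $g$ agrees with $V$ wherever $V$ is unanimous;

(b) for every $x$ and every label $c\ne g(x)$, at most three quarters of $V$ give $x$ the label $c$.

*Proof.* Consider the subsets $\{f\in V:f(x)=c\}$ of $V$. On any $t$ members of $V$ they have at most $(t+1)(tk+1)^d$ traces. Their VC dimension is therefore $O(\log(k+1))$.

By the Vapnik–Chervonenkis theorem [18], some multiset of $O(\log(k+1))$ members of $V$ estimates the proportion of every such subset to within $1/4$. Let $g$ be its plurality vote, with ties going to the least label. Part (a) is immediate. A losing label receives at most half the votes, which gives (b). ∎

### 6.2 Counterexamples independent of the domain

**Theorem 6.2 (Main theorem).** There are constants $c_d$ and an absolute constant $c$ such that the following holds with $Q:=c_dk^{cd^3}$. Let $X\subset\mathbb Z^d$ be lattice-convex, and let $\mathcal C$ be any class of functions of complexity at most $k$ on $X$. A deterministic learner identifies every target in $\mathcal C$ using at most
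$$
Q\ \text{equivalence queries}\qquad\text{and}\qquad Q\,(1+\log|\mathcal C|)\ \text{membership queries}.
$$
Each hypothesis it submits has complexity at most $Q$.

By (3), all Boolean functions of $k$ halfspaces on $G_n$ are thus learned with $\operatorname{poly}(k)$ counterexamples and $\operatorname{poly}(k)\log n$ membership queries.

*Proof.* Fix a representation of the target $f$. The learner keeps a single set $V\subseteq\mathcal C$ of the concepts consistent with all labels received so far.

**Refreshing a hypothesis.** Let $Y\subseteq X$ be lattice-convex of dimension $q\ge1$. To *refresh on $Y$*, take $g$ from Lemma 6.1 and query $T(Y,g)$. Repeat with the updated $V$ until some $g$ passes its own test, and return that $g$.

A failed test removes at least a quarter of $V$, and $f$ always remains in $V$. So at most $\log_{4/3}|\mathcal C|$ tests fail during the whole run, over all sets $Y$ together.

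**Predictors.** We define a *predictor for $Y$* by recursion on $q$. If $q=0$, it queries its single point and never errs.

If $q\ge1$, it starts by refreshing on $Y$ to obtain $g$. It keeps a set $Z$ of counterexamples, initially empty. For every nonempty $Z'\subseteq Z$ with $|Z'|\le q$, it also keeps a child predictor for $Y\cap\operatorname{aff}(Z')$. That set is lattice-convex and has dimension less than $q$.

At a point $x$, the predictor follows the first child, in order of creation, whose domain contains $x$. If there is no such child, it predicts $g(x)$. A counterexample is passed to the child that made the prediction, if there was one. Otherwise it is added to $Z$, and the new children are created.

With $N$ from Theorem 5.1, put
$$
J:=(k+1)^q,\qquad R:=(m+1)^q\big(q(N+1)+1\big).
$$
Additions to $Z$ are grouped into consecutive *batches* of size $JR$. The predictor keeps its $g$ fixed during a batch and refreshes after the batch ends.

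The learner repeatedly submits the labeling given by the predictor for $X$. On each counterexample it first updates $V$ and then updates this predictor.

**A predictor completes at most $J$ batches.** A point enters $Z$ only if it lies outside the affine hull of every set of at most $q$ earlier points. Hence each hyperplane of $\operatorname{aff}(Y)$ contains at most $q$ points of $Z$. Any $q(N+1)+1$ points of $Z$ therefore span a body of lattice width greater than $N$, since otherwise $N+1$ parallel hyperplanes would cover them.

Each completed batch has at least $R$ points in some cell of $f$. Mark one such cell for that batch.

Suppose a cell $C$ is marked for two batches, and let $g$ be the hypothesis used during the later one. By Lemma 6.1(a), $g$ is correct on the earlier batch. It is wrong at every point of the later batch. From each batch, choose $q(N+1)+1$ points of $C$ that share a cell of $g$. The two convex hulls lie in $C$ and have lattice width greater than $N$. Since $f$ is constant on $C$, they lie in differently labeled cells of $g$. But $g$ passed its test, so this contradicts Theorem 5.1.

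No cell is marked twice, and there are at most $J$ cells. Consequently
$$
|Z|<(J+1)JR=O(k^{O(d)}).
$$

**Counting queries.** Let $\zeta=O(k^{O(d)})$ bound $|Z|$ in every dimension $q\le d$. A predictor has at most $(\zeta+1)^d$ children, and the recursion has depth at most $d$. So at most $\Pi:=(d+1)(\zeta+1)^{d^2}$ predictors are ever created.

Every counterexample is added to the set $Z$ of one predictor. The learner therefore stops after at most $\zeta\Pi+1$ equivalence queries.

Each predictor passes at most $J+1$ tests, and each test has $O(k^{O(d^2)})$ points. Adding the failed tests and the single queries of zero-dimensional predictors gives
$$
O\big(k^{O(d^2)}\log|\mathcal C|+k^{O(d^3)}\big)
$$
membership queries.

Finally, a predictor contributes at most $m$ halfspaces for its $g$ and $2d$ for its flat. Each submitted labeling thus has complexity at most $(m+2d)\Pi$. ∎

## 7. Membership queries alone

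**Corollary 7.1 (Additive law).** In the setting of Theorem 6.2, suppose $|\mathcal C|\ge2$. Then
$$
\max\{\operatorname{XTD}(\mathcal C),\log_r|\mathcal C|\}\le\operatorname{MQ}(\mathcal C)\le2Q\big(\operatorname{XTD}(\mathcal C)+\log|\mathcal C|\big).
$$
In particular, $\operatorname{MQ}(\mathcal C)=\Theta_{d,k,r}(\operatorname{XTD}(\mathcal C)+\log|\mathcal C|)$.

*Proof.* Replace an equivalence query $h$ by membership queries on a set of at most $\operatorname{XTD}(\mathcal C)$ points on which at most one concept agrees with $h$. A mismatch is a counterexample. If there is none, the target is identified. This gives the upper bound.

The lower bounds are those of [12, 17]. A query has at most $r$ answers. Also, if an optimal learner is answered according to an arbitrary $h$, then at most one concept remains after $\operatorname{MQ}(\mathcal C)$ queries. ∎

A *linear classifier* with $r$ labels assigns to $x$ the least index that maximizes $r$ given affine scores. It has complexity at most $\binom r2$, and each of its nonempty label classes is lattice-convex.

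We use two known facts about integer hulls, for $d\ge2$:

- The points of $G_n$ satisfying $s$ real linear inequalities have a convex hull with $O((s+1)^{\lfloor d/2\rfloor}\log^{d-1}n)$ vertices. See [8, Theorem 3], which builds on [9].
- There are nonnegative integers $a_0,\dots,a_d<n$ for which the hull of $\Omega:=\{x\in\mathbb Z_{\ge0}^d:a\cdot x\le a_0\}$, where $a=(a_1,\dots,a_d)$, has at least a positive constant times $\log^{d-1}n$ vertices. This is due to Veselov; see [19, Theorem 6].

**Theorem 7.2 (Convex partitions of the grid).** Let $d\ge2$. The functions of complexity at most $k$ on $G_n$ whose nonempty label classes are lattice-convex can be learned with $\operatorname{poly}(k)(\log^{d-1}n+\log r)$ membership queries. For each fixed $r\ge3$, linear classifiers have
$$
\operatorname{MQ}=\Theta(\log^{d-1}n).
$$

*Proof.* A hypothesis $h$ from Theorem 6.2 has $\operatorname{poly}(k)$ cells. For each cell, query the vertices of the hull of its grid points. A mismatch is a counterexample. If all labels match, convexity of the target's label classes gives $h=f$. Each equivalence query thus costs $\operatorname{poly}(k)\log^{d-1}n$ membership queries, and (3) completes the upper bound.

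For the lower bound, let $f$ give label $1$ to $\Omega\cap G_n$ and label $2$ to the rest of the grid. Every vertex $w$ of $\operatorname{conv}\Omega$ lies in $G_n$. Choose an affine $\psi_w$ that is positive at $w$ and negative on the rest of $\Omega\cap G_n$. For large $\mu$, the scores
$$
0,\qquad\mu\,(a\cdot x-a_0-\tfrac12),\qquad\psi_w(x)
$$
define a classifier that differs from $f$ only at $w$. Any further scores are set to $-1$. On the target $f$, a learner must therefore query every vertex. ∎

For these classifiers, an upper bound of the form (2) gives only $O(\log^dn/\log\log n)$.

## 8. Lattice realization of trees and lower bounds

The logarithm in Theorem 6.2 is necessary. The thresholds of a generic linear form give $|X|+1$ nested concepts of complexity one. Among $s\ge2$ consecutive candidates, either kind of query can be answered so that at least $\lfloor s/2\rfloor$ remain. For an equivalence query, return a point that splits the candidates evenly, with the label opposite to the hypothesis. Thus $\Omega(\log|X|)$ queries are needed in total.

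The other lower bounds come from hiding paths in trees.

**Lemma 8.1 (Hidden paths).** Take $\nu$ complete $b$-ary trees of depth $H$, with $b\ge2$. The domain is the set of non-root nodes, and a concept is the indicator of one root-to-leaf path in each tree. If a learner always uses at most $n_{\rm eq}$ equivalence queries and $n_{\rm mq}$ membership queries, then
$$
n_{\rm eq}+\left\lfloor\frac{n_{\rm mq}}{b-1}\right\rfloor\ge\nu H.
$$

*Proof.* In each tree the adversary keeps a current node, initially the root, and a set of its live children. It moves down as soon as only one live child remains. Every leaf below a live child stays consistent with all answers.

A membership query in the subtree of a live child is answered $0$, and that child is discarded. All other membership answers are already determined.

On an equivalence query, the adversary picks a live child in an unfinished tree and returns it with the label opposite to the hypothesis. It then discards that child or moves down to it, according to the returned label.

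Each query affects at most one of the $\nu H$ levels. Finishing a level takes an equivalence query or $b-1$ membership queries. The target is undetermined until all levels are finished. ∎

**Theorem 8.2 (Degree at least $d$).** Let $d\ge2$, $\nu:=\lfloor k/(2d)\rfloor\ge1$, $H:=\nu^{d-1}$, and $n>\nu b^H$. Any learner for Boolean functions of $k$ halfspaces on $G_n$ that uses fewer than $b-1$ membership queries needs $\nu^d$ equivalence queries. For fixed $k$ and large $n$, this applies to every learner using $n^{o(1)}$ membership queries.

*Proof.* Call $(x_1,\dots,x_{d-1})$ a *column* if
$$
x_1=b^{j_1},\qquad x_i=b^{\,j_i\nu^{i-1}}x_{i-1}\quad(2\le i\le d-1),
$$
for some $j_1\in\{1,\dots,\nu\}$ and $j_2,\dots,j_{d-1}\in\{0,\dots,\nu-1\}$. For each $j\in\{1,\dots,H\}$, exactly one column has $x_{d-1}=b^j$. Being a column is determined by $\nu(d-1)$ linear equations.

For $1\le i\le\nu$, choose a multiple $\alpha_i\in[i-1,i)$ of $b^{-H}$. Label a grid point $1$ if it lies over a column and satisfies
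$$
\alpha_ix_{d-1}-1<x_d\le\alpha_ix_{d-1}
$$
for some $i$. This function has complexity at most $2\nu(d-1)+2\nu\le k$.

Regard the points over column $j$ with $(i-1)b^j\le x_d<ib^j$ as the nodes of tree $i$ at depth $j$. The parent map is $x_d\mapsto\lfloor x_d/b\rfloor$. The positive points $x_d=\lfloor\alpha_ib^j\rfloor$ form a path in each tree, and every choice of paths occurs. All other grid points have label $0$. Lemma 8.1 applies with $\nu H=\nu^d$. ∎

**Proposition 8.3 (Convexity is needed).** Theorem 6.2 and Corollary 7.1 fail for general finite $X\subset\mathbb Z^2$, already when $k=2$.

*Proof.* Take $X:=\{(b^j,y):1\le j\le H,\ 0\le y<b^j\}$. Let $\mathcal C$ consist of the strips $\alpha x-1<y\le\alpha x$ with $\alpha\in[0,1)$. These are the paths in a single tree, so $|\mathcal C|=b^H$.

Given any labeling, walk down from the root through nodes labeled $1$ for as long as possible. If the walk reaches a leaf, that leaf specifies one concept. Otherwise the labels of the last node, unless it is the root, and of its children exclude every concept. Hence $\operatorname{XTD}(\mathcal C)\le b+1$.

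Put $b=H^2$. Then $\operatorname{XTD}(\mathcal C)+\log|\mathcal C|=O(H^2)$, while Lemma 8.1 gives $\operatorname{MQ}(\mathcal C)\ge H(H^2-1)$. For large $H$, the same lemma shows that a learner with $O(\log|\mathcal C|)=O(H\log H)$ membership queries needs $H$ equivalence queries. ∎

## 9. Positioning, scope, and limitations

**Established ingredients.** Halving is classical [1, 15]. Voting over a sample of the remaining concepts appears in [4], and controlling the size of the vote by a dual VC dimension appears in [10]. The lemmas of Section 3 are standard convex geometry. Recursion on lattice hyperplanes follows Lenstra [14].

Baum recovers hyperplanes from label changes in a continuous domain [2]. Bultman and Maass study membership queries for planar grid objects [7]. Querying integer-hull vertices, as in Theorem 7.2, goes back to Shevchenko and Hegedüs; see [8, 11]. Lemma 8.1 is a routine adversary argument.

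**Contribution.** The new step is the boundary certificate, whose size does not depend on the domain. It is used in the chain
$$
\begin{aligned}
\text{one test per pair of cells}&\longrightarrow\text{a new target cell per batch}\\
&\longrightarrow\text{boundedly many counterexamples}\\
&\longrightarrow\text{the additive law}.
\end{aligned}
$$
The argument does not require the label classes to be convex or connected. It also never observes the sign of an individual $f_i$.

**Claims not made.** We give no running-time bound, whereas the algorithms of [3, 5] take polynomial time in fixed dimension. Our equivalence queries need not belong to $\mathcal C$, and all labels are assumed to be free of noise. The dependence on the domain is optimal, but the exponent of $k$ is not determined.

## 10. Discussion and further directions

The exponent of $k$ in the number of counterexamples lies between $d$ and $O(d^3)$. Most of the loss comes from creating a child for every flat spanned by counterexamples. Reaching $O(k^d)$ would amount to a constant number of mistakes for each cell of a generic arrangement.

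An efficient learner would need to construct both the sparse vote and the maximal comparable pairs. Curved boundaries raise a separate problem, since inequality (9) relies on affine extrapolation.

## 11. Conclusion

On a lattice-convex domain of fixed dimension, logarithmically many membership queries are enough to absorb the whole cost of resolution. The number of counterexamples then depends only on the number of halfspaces, and it does so polynomially. When counterexamples are unavailable, the costs of verifying a concept and of searching for it add.

## Declaration of generative AI use

This manuscript, including its proofs, was produced by an AI system (Claude, Anthropic). It has not been independently refereed.

## Appendix A. Auxiliary calculations

Since $\varepsilon_s^{-1}=O(s^q)$, the constants in Proposition 4.2 satisfy
$$
\theta^{-1}=O(L),\qquad\gamma^{-1}=O(Lm^{2q}),\qquad\rho^{-1}=O(Lm^{2q+1}),\qquad\varepsilon^{-1}=O(k^q).
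$$
Thus $W=O(Lm^{2q+1}k^q)$ and $M=O(L^2m^{2q+1}k^q)$. This gives $N_0=O(L^3m^{4q+2}k^{2q})$ and $|T|\le2(5/\varepsilon)^q=O(k^{q^2})$.

In Theorem 5.1 we have $L=O(m^q)$, so $N=O(m^{8q+2}k^{2q})$. In Section 6 we have $m=O(k^2)$, so $N$, $J$, and $R$ are all $O(k^{O(d)})$.

## Appendix B. Notation reference

| Symbol | Meaning | Section |
|---|---|---|
| $Y,\ q,\ P$ | Current domain, its dimension, and its hull | 2, 4 |
| $\Phi,\ \kappa,\ \varepsilon_s$ | Flatness, comparison, and avoidance constants | 3 |
| $\delta_j,\ U_j$ | Lattice resolution of $g_j$ and the associated slab | 4 |
| $T(Y,g),\ N$ | Boundary test and its width threshold | 5 |
| $V,\ Z$ | Consistent concepts; one predictor's counterexamples | 6 |
| $\nu,\ b,\ H$ | Number, branching, and depth of the trees | 8 |
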